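# The Roughness of the Smoothest Sample Distribution Function, and the Tolerance It Reveals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B_N(r)$ be the least possible size of the $K$th derivative of a distribution function that fits $N$ samples to within $r$. We find the exact asymptotics of this random curve for $N^{-1}\log^2N\le r\le o(1)$. For $K=2$ and a smooth density $g$ the answer is
$$B_N(r)\sim\sup_x\Big\{|g'(x)|+\frac{27\,g(x)^2\ell^2}{1024\,N^2r^3}\Big\},\qquad \ell=\max\Big(1,\log\frac1{Nr^2}\Big).$$
Where noise dominates, the curve has log-log slope $-(2K-1)$, whatever the density. This allows the tolerance to be read from the curve. If $K-1<a<2K-1$, the smoothest fit at the first local minimum of $r^aB_N(r)$ estimates $g$ at the minimax rate in the uniform norm, in probability, for every Hölder smoothness up to $K-1$. The estimate is a true density, uses no threshold, and has an efficient distribution function. The rule fails if $a<K-1$ or $a>2K-1$.

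## 1 Introduction

Let $x_1<\dots<x_N$ be an ordered sample from a distribution function $G$ with density $g$, and let $G_N$ be the sample distribution function. Fix an integer $K\ge2$ and write $\|\cdot\|$ for the uniform norm. Call a distribution function $H$ *$r$-admissible* if $|H(x_i)-i/(N+1)|\le r$ for all $i$, and put
$$B_N(r)=\inf\{\|H^{(K)}\| : H\text{ is $r$-admissible}\}.\tag{1}$$

Magdon-Ismail and Atiya [16] estimate $g$ by differentiating a near minimizer in (1). They take $r=\nu\sqrt{\log\log N/2N}$ with $\nu>1$, a tolerance wide enough for $G$ itself to be admissible.

The whole function $r\mapsto B_N(r)$ is determined by the data. We ask what it looks like, and whether its shape shows which tolerance should be used. It turns out to have a steep branch produced by noise, whose slope is universal, and the right tolerance lies at the end of that branch. This tolerance is much smaller than $N^{-1/2}$, so the true $G$ is no longer admissible there.

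Section 2 compares the results with earlier work. Section 3 contains the statements and proofs, and section 4 comments on implementation.

## 2 Discussion of Results

Lemma 3.10 of [16] shows that $B_N(r)$ is asymptotically at most $\|G^{(K)}\|$ for the tolerance above. Donoho [4] uses such minima over Kolmogorov neighborhoods as lower confidence bounds. Both arguments need $G$ to lie in the neighborhood. Exact asymptotics in narrow tubes are known for integrals of the first derivative, when the tube surrounds a Wiener path [14, 15]. We know of no such result for (1).

With $\beta=K-1$, the error bound of [16] has order $(\log\log N/N)^{\beta/(2\beta+2)}$. The same exponent appears in the one-dimensional case of Gerber, Jiang, Polyanskiy and Sun [6]. The minimax rate in the uniform norm is $(\log N/N)^{\beta/(2\beta+1)}$ [12]. For kernel estimators, a Kolmogorov tolerance gives the optimal order of bandwidth if its exponent is set from known smoothness [5, 17].

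The graph of roughness against misfit is the L-curve of inverse problems [10]. Minimizing a product of powers of the two is due to Regińska [18]. L-curve selection can fail to converge [9, 20]. The optimality results we know for related rules, which likewise do not use the noise level, either average over a prior [1] or assume a regularity condition on the signal beyond smoothness [13].

The adaptive rate itself is known. Giné and Nickl [7] attain it together with efficient estimation of $G$. They use Lepski's method, which compares estimates against a calibrated noise threshold, and their estimates can be negative. The usual nonnegative kernels lose efficiency for $G$ at the optimal bandwidth [11]. The true densities constructed in [8] require known smoothness.

Our results are as follows.

- Theorem 3.7 gives the limit shape of $B_N$ with its exact constant, which Theorem 3.9 evaluates for $K=2$.
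- Theorem 3.12 shows that an L-curve rule satisfies an oracle inequality, with no self-similarity condition on $g$. To our knowledge this is the first adaptive minimax theorem for an L-curve rule. We also know of no earlier estimator that, for any prescribed range of smoothness, is a true density, adapts in the uniform norm on $\mathbf R$, and is efficient for $G$.
- Theorem 3.13 shows that the range of exponents is sharp, apart from its two endpoints, which we do not treat.

Our bounds hold with probability tending to one, whereas [7] bounds the expected loss. The probabilistic input is the functional limit law of Deheuvels and Mason [2], in the uniform version of Deheuvels and Ouadah [3]. The telescoping step in Theorem 3.12 is modelled on the analysis of Lepski's method.

## 3 Results

Write $G_N=U_N\circ G$, where $U_N$ is the sample distribution function of $N$ uniform variables. Let $\mathcal S_T$ be the set of absolutely continuous $f$ on $[0,T]$ with $f(0)=0$ and $\int_0^Tf'^2\le1$.

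**Theorem 3.1** *Let $k_N\le k_N'\to0$ with $Nk_N/\log N\to\infty$, and let $J\subset[0,1]$ be an interval of positive length. Let $d_N(k)$ be the Hausdorff distance, in the uniform norm on $[0,1]$, between $\mathcal S_1$ and the set of functions*
$$s\mapsto\frac{U_N(y+ks)-U_N(y)-ks}{\sqrt{2k\log(1/k)/N}},\qquad y\in J\cap[0,1-k].$$
*Then $\sup_{k_N\le k\le k_N'}d_N(k)\to0$ in probability.*

PROOF: See [3]. ■

We also use the Landau–Kolmogorov inequality. On an interval of length at least $t$,
$$t^j\|f^{(j)}\|\le C\big(\|f\|+t^K\|f^{(K)}\|\big),\qquad 0\le j\le K.\tag{2}$$
On $\mathbf R$ it holds for all $t>0$, and also in $L_1$ [19].

In (1) we allow $H^{(K-1)}$ to be merely Lipschitz. The function $B_N$ is finite, nonincreasing and convex. It is therefore continuous for $r>0$, and mollification shows that smooth $H$ give the same infimum. For continuous distribution functions,
$$\|H-G_N\|\le r\ \Longrightarrow\ H\text{ is $r$-admissible}\ \Longrightarrow\ \|H-G_N\|\le r+1/N.\tag{3}$$

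Throughout, $\mathcal P$ is a family of densities with $\inf_{\mathcal P}\|g\|>0$ and a common modulus of continuity $\omega(t)=o(1/|\log t|)$. Such densities are uniformly bounded, and each vanishes at infinity. Put
$$r_0=\frac{\log^2N}{N},\quad r_1=\frac1{\sqrt N\log N},\quad \ell=\max\Big(1,\log\frac1{Nr^2}\Big),\quad h=\frac{Nr^2}{\ell},\quad R=\frac r{h^K}=\Big(\frac\ell N\Big)^Kr^{1-2K}.$$
For $r\in[r_0,r_1]$ we have
$$h\to0,\qquad Nh/\log N\to\infty,\qquad r/h\to0,\qquad h\log(1/h)/N\sim r^2.\tag{4}$$

The abbreviation *w.h.p.* means "on events that depend only on $U_N$ and whose probability tends to one". Such statements, and all $o(1)$ terms, are uniform in $g\in\mathcal P$ and $r\in[r_0,r_1]$. Constants $c,C>0$ depend only on $K$ and $\mathcal P$ unless stated otherwise.

**Definition 3.2** *For nonzero $M\in C_c^\infty(\mathbf R)$ and $A,w\ge0$ let*
$$\Gamma(M)=\frac{2^K(2K-1)^{2K-1}}{(2K)^{2K}}\,\frac{\|M^{(K-1)}\|_2^{2K}}{\|M^{(K)}\|_1^{2K-1}},\qquad \Psi(A,w)=\sup_M\frac{A|\int M|+w\,\Gamma(M)}{\|M\|_1},\qquad \kappa=\Psi(0,1).$$

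We have $\|M^{(K-1)}\|_2^2\le\|M^{(K)}\|_1\|M^{(K-1)}\|_1\le C\|M\|_1^{1/K}\|M^{(K)}\|_1^{2-1/K}$, so $0<\kappa<\infty$. The function $\Psi$ is monotone, continuous and homogeneous of degree one, and
$$\max(A,\kappa w)\le\Psi(A,w)\le A+\kappa w.\tag{5}$$
For $v\ge0$ and $\tau>0$,
$$\Psi(A,v^K\tau^{1-2K})=\sup_M\frac{A|\int M|+\sqrt{2v}\,\|M^{(K-1)}\|_2-\tau\|M^{(K)}\|_1}{\|M\|_1}.\tag{6}$$
To see this, replace $M$ by $tM(t\,\cdot)$ and maximize over $t>0$. The last two terms of the numerator scale as $t^{K-1/2}$ and $t^K$, and everything else is unchanged.

### 3.1 The Shape of the Curve

We first describe the noise at scale $h$. Let
$$\xi_x(t)=\big[(G_N-G)(x+ht)-(G_N-G)(x)\big]/r.$$

**Lemma 3.3** *Fix $T,\epsilon>0$. W.h.p. the following hold, with norms taken on $[0,T]$.*

*(i) For every $x$ there is $f\in\mathcal S_T$ with $\|\xi_x-\sqrt{2g(x)}f\|\le\epsilon$.*

*(ii) For every $x_0$ and $f\in\mathcal S_T$ there is $x$ with $|x-x_0|\le\epsilon$ and $\|\xi_x-\sqrt{2g(x_0)}f\|\le\epsilon$.*

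PROOF: Choose $\eta>0$ with $5\sqrt{\eta T}\le\epsilon$. If $g(x)<\eta$, then $G$ maps $[x,x+Th]$ into a subinterval of $[0,1]$ of length $k=2\eta Th$. Theorem 3.1 and (4) give $\|\xi_x\|\le3\sqrt{\eta T}$. Where $g<\eta$, this proves (i) with $f=0$ and (ii) with $x=x_0$.

For the remaining cases, identify $f_0\in\mathcal S_1$ with $f(t)=\sqrt Tf_0(t/T)\in\mathcal S_T$. Note that $|f_0(s)-f_0(s')|\le|s-s'|^{1/2}$.

If $g(x)\ge\eta$, take $k=G(x+Th)-G(x)$. Then
$$\frac{G(x+ht)-G(x)}k=\frac tT+o(1),\qquad \sqrt{2k\log(1/k)/N}\sim r\sqrt{2g(x)T},$$
and (i) follows from Theorem 3.1.

If $g(x_0)\ge\eta$, fix a small $\gamma>0$ and then $\epsilon'\le\epsilon$ with $\omega(2\epsilon')\le\gamma\eta$. Take $k=(1+\gamma)g(x_0)Th$. For $|x-x_0|\le\epsilon'$, the ratio $(G(x+ht)-G(x))/k$ lies in $[0,1]$ and within $2\gamma$ of $t/T$. The image under $G$ of this neighborhood of $x_0$ has length at least $\eta\epsilon'$, so it contains one of a fixed finite family of intervals $J$. Theorem 3.1 provides $y=G(x)\in J$ at which the normalized increment is $f_0+o(1)$. For small $\gamma$ this proves (ii). ■

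In particular, w.h.p. $G_N-G$ oscillates by at most $Cr$ on every interval of length $h$. The next lemma lets us join two fits.

**Lemma 3.4** *Let $\Lambda\ge cR$ satisfy $r^{K-1}\Lambda\to0$, and let $\theta$ have derivatives up to order $K$ bounded independently of $N$. On any interval of length bounded below, the following hold.*

*(i) If $|f|\le Cr$ and $|f^{(K)}|\le C\Lambda$, then $(\theta f)^{(K)}=\theta f^{(K)}+o(\Lambda)$.*

*(ii) W.h.p., if $|H-G_N|\le Cr$ and $|H^{(K)}|\le C\Lambda$, then $H'=g+o(1)$.*

PROOF: Let $t=(r/\Lambda)^{1/K}\le Ch$. By (2), $|f^{(j)}|\le C\Lambda t^{K-j}=o(\Lambda)$ for $j<K$, which gives (i).

For (ii), apply (2) on $[x,x+t]$ to $y\mapsto H(y)-G_N(x)-g(x)(y-x)$. This function is bounded by $Cr+t\omega(t)$, so $|H'-g|\le C(r/t+\omega(t))$. Finally $r/t=(r^{K-1}\Lambda)^{1/K}\to0$. ■

The following proposition is the main step. We will use it with $p=0$ and with $p=g^{(K-1)}$.

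**Proposition 3.5** *Fix a bounded, uniformly continuous function $p$ and put*
$$\Lambda=\sup_x\Psi\big(|p(x)|,\,g(x)^KR\big).$$
*For every $\epsilon>0$ there is $\delta>0$ with the following property. W.h.p., $|B_N(r)/\Lambda-1|\le\epsilon$ for all $g$ and $r$ for which some $u\in C^{K-1}(\mathbf R)$ satisfies*
$$u\ge0,\qquad\|g-u\|\le\delta r/h,\qquad\|u^{(K-1)}-p\|\le\delta R.\tag{7}$$

PROOF: It suffices to obtain the error $C\epsilon$ for small $\epsilon$. We always take $\delta\le\epsilon$. By (5), $\max(\|p\|,cR)\le\Lambda\le\|p\|+CR$, so Lemma 3.4 applies.

Let $M$ be supported in $[x,x+Th]$, with $T$ fixed. Integration by parts gives
$$\int GM^{(K)}=-\int(g-u)M^{(K-1)}+(-1)^K\int u^{(K-1)}M.$$
By (7) and the $L_1$ form of (2),
$$\Big|\int GM^{(K)}-(-1)^Kp(x)\int M\Big|\le(C\delta+o(1))\big(r\|M^{(K)}\|_1+\Lambda\|M\|_1\big).\tag{8}$$

*Step 1: the lower bound.* Let $L_M(A,v)$ be the quotient in (6) with $\tau=1$. There is a finite family $\mathcal M$ such that
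$$\max_{M\in\mathcal M}L_M(A,v)\ge(1-\epsilon)\Psi(A,v^K)-\epsilon\qquad\text{for all }A\ge0,\ 0\le v\le\sup_{\mathcal P}\|g\|.$$
Indeed, one nonnegative $M$ serves for all large $A$, by (5), and compactness handles the rest. We may assume that all members are supported in $[0,T]$ and have $L_1$ norm one.

Choose $x_0$ and $M_0\in\mathcal M$ with
$$R\,L_{M_0}\big(|p(x_0)|/R,\,g(x_0)\big)\ge(1-C\epsilon)\Lambda.$$
Apply Lemma 3.3(ii), with accuracy $\delta$, to the function $f$ with $f'=\pm M_0^{(K-1)}/\|M_0^{(K-1)}\|_2$. For the resulting $x$ put $M(y)=M_0((y-x)/h)$. Then
$$\frac1h\int(G_N-G)M^{(K)}=R\int\xi_xM_0^{(K)}=\mp R\sqrt{2g(x_0)}\,\|M_0^{(K-1)}\|_2+O\big(\delta R\|M_0^{(K)}\|_1\big).$$
Choose the sign so that the main term agrees in sign with $(-1)^Kp(x_0)\int M$. By (3), every admissible $H$ satisfies
$$\|H^{(K)}\|\ge\frac1h\Big|\int HM^{(K)}\Big|\ge\frac1h\Big|\int G_NM^{(K)}\Big|-(1+o(1))R\|M_0^{(K)}\|_1.$$
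Together with (8), this gives $\|H^{(K)}\|\ge(1-C\epsilon)\Lambda$, once $\delta$ is small in terms of $\epsilon$, $\mathcal M$ and $p$.

*Step 2: a fit that need not be monotone.* Now take $T=1/\epsilon$. For $M$ supported in $[x,x+Th]$, Lemma 3.3(i) and the Cauchy–Schwarz inequality give
$$\Big|\int(G_N-G)M^{(K)}\Big|\le\sqrt{2g(x)r^2/h}\;\|M^{(K-1)}\|_2+\epsilon r\|M^{(K)}\|_1.$$
Combine this with (8), and with (6) for $v=g(x)r^2/h$. For any $\tau\in[r/2,r]$ we obtain
$$\Big|\int G_NM^{(K)}\Big|\le(\tau+C\epsilon r)\|M^{(K)}\|_1+\big((r/\tau)^{2K-1}+C\epsilon\big)\Lambda\|M\|_1.\tag{9}$$

Split an arbitrary $M\in C_c^\infty$ into pieces $M_j$, using a smooth nonnegative partition of unity with supports of length $Th$. Then $\sum\|M_j\|_1=\|M\|_1$. By Leibniz's rule and (2),
$$\sum_j\|M_j^{(K)}\|_1\le\|M^{(K)}\|_1+\frac CT\big(\|M^{(K)}\|_1+h^{-K}\|M\|_1\big).$$
So (9) holds for all $M$, with a larger $C$. Taking $\tau=(1-C\epsilon)r$ gives
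$$\Big|\int G_NM^{(K)}\Big|\le r\|M^{(K)}\|_1+(1+C\epsilon)\Lambda\|M\|_1.$$

By the Hahn–Banach theorem in $L_1\times L_1$, there are functions $e_1,e_2$ with $\|e_1\|\le r$ and $\|e_2\|\le(1+C\epsilon)\Lambda$ such that
$$\int G_NM^{(K)}=\int e_1M^{(K)}+\int e_2M\qquad\text{for all }M.$$
Thus $G_N-e_1$ has distributional $K$th derivative $(-1)^Ke_2$. Its continuous version $H_0$ satisfies
$$\|H_0-G_N\|\le r,\qquad\|H_0^{(K)}\|\le(1+C\epsilon)\Lambda.\tag{10}$$

*Step 3: a monotone fit that is accurate where $g$ is small.* Let $\chi_j(x)=\chi(x/h-j)$ be a smooth nonnegative partition of unity, with $\chi$ supported in $[-1,1]$. Put
$$m_j=\int\chi_ju,\qquad n_j=\int\chi_j\,dG_N,\qquad d_j=n_j-m_j.$$
Define the probability density $q_j$ to be $\chi_j/h$ if $d_j\ge0$, and $\chi_ju/m_j$ if $d_j<0$. Each function $\chi_ju+d_jq_j$ is nonnegative and has integral $n_j$. Hence
$$H_1'=u+\sum_jd_jq_j$$
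defines a distribution function $H_1$.

Let $U'=u$, and let $\Omega(x)$ be the oscillation of $G_N-U$ on $[x-2h,x+2h]$. Lemma 3.3(i) and (7) give $\Omega(x)\le C(\sqrt{g(x)}+\delta)r$. If $x\in\operatorname{supp}\chi_j$, integration by parts bounds both $|d_j|$ and $|\int_{-\infty}^x\chi_j\,d(G_N-U)|$ by $C\Omega(x)$. The other indices contribute nothing to $H_1(x)-G_N(x)$, because the masses agree. Therefore
$$|H_1(x)-G_N(x)|\le C\big(\sqrt{g(x)}+\delta\big)r.\tag{11}$$

Let $o_j\le2\delta R+o(\Lambda)$ be the oscillation of $u^{(K-1)}$ on $[(j-1)h,(j+1)h]$. Let $P$ be the Taylor polynomial of $u$ of degree $K-1$ at $jh$. On this interval $|(u-P)^{(i)}|\le o_jh^{K-1-i}$. Since $u\ge0$, it follows that $\int\chi_j|P|\le m_j+o_jh^K$. Equivalence of norms on polynomials now yields
$$|(\chi_ju)^{(K-1)}|\le C(m_jh^{-K}+o_j).$$
When $d_j<0$ we have $|d_j|\le m_j$. So for either sign of $d_j$, $|d_jq_j^{(K-1)}|\le C(|d_j|h^{-K}+o_j)$. Consequently
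$$|H_1^{(K)}(x)|\le\|p\|+C\big(\sqrt{g(x)}+\delta\big)R+o(\Lambda).\tag{12}$$
By (11) and (12), $H_1$ satisfies the bounds (10) on the set $\{g\le3\epsilon^2\}$.

*Step 4: joining the fits.* Mollify the indicator of $\{g>2\epsilon^2\}$ at a fixed small scale. This gives a compactly supported $\theta$ with values in $[0,1]$, equal to $1$ on $\{g\ge3\epsilon^2\}$ and to $0$ on $\{g\le\epsilon^2\}$. Put $H=\theta H_0+(1-\theta)H_1$.

Then $\|H-G_N\|\le r$, and $\|H^{(K)}\|\le(1+C\epsilon)\Lambda$ by Lemma 3.4(i). Where $g>\epsilon^2$, Lemma 3.4(ii) gives $H'>0$. Elsewhere $\theta=\theta'=0$, so $H'=H_1'\ge0$. Since $H=H_1$ near $\pm\infty$, $H$ is an admissible distribution function. ■

We measure the smoothness of a general density by
$$b_g(t)=\inf_{u\in C^{K-1}}\big\{\|g-u\|+t^{K-1}\|u^{(K-1)}\|\big\}.$$

**Corollary 3.6 (the steep branch)** *For every $\epsilon>0$ there is $\delta>0$ such that, w.h.p.,*
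$$\Big|\frac{B_N(r)}{\kappa\,(\|g\|\ell/N)^K\,r^{1-2K}}-1\Big|\le\epsilon\qquad\text{whenever }b_g(h)\le\delta r/h.\tag{13}$$

PROOF: Take $u_0$ nearly attaining $b_g(h)$. Apply Proposition 3.5 with $p=0$ and $u=u_0+\|g-u_0\|$, after dividing its $\delta$ by three. ■

**Theorem 3.7 (the whole curve)** *Suppose $g^{(K-1)}$ is bounded and uniformly continuous, and let $\bar r_N\to0$. Then, uniformly in $r\in[r_0,\bar r_N]$,*
$$B_N(r)=(1+o_P(1))\,\sup_x\Psi\Big(|g^{(K-1)}(x)|,\ \Big(\frac{g(x)\ell}N\Big)^Kr^{1-2K}\Big).\tag{14}$$

PROOF: Such a density is Lipschitz, so we may take $\mathcal P=\{g\}$. For $r\le r_1$, apply Proposition 3.5 with $u=g$ and $p=g^{(K-1)}$.

For $r\ge r_1$ we have $R\to0$, so the supremum in (14) tends to $\|G^{(K)}\|>0$. The upper bound follows from $B_N(r)\le B_N(r_1)$. For the lower bound, fix $M$. By (3) and the Glivenko–Cantelli theorem,
$$B_N(\bar r_N)\|M\|_1\ge\Big|\int G^{(K)}M\Big|-o_P(1).$$
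Now let $M$ concentrate near a point where $|G^{(K)}|$ is almost maximal. ■

**Note 1:** The bend occurs at $r\asymp(\log N/N)^{K/(2K-1)}$. If $r\to0$ more slowly than this, then $B_N(r)\to\|G^{(K)}\|$ in probability. If $r\to0$ faster, then $B_N(r)\to\infty$. So the conclusion of Lemma 3.10 of [16] persists for tolerances polynomially smaller than $N^{-1/2}$, and this is the exact order at which it stops.

### 3.2 The Constant for $K=2$

**Lemma 3.8** *Every $M\in C_c^\infty(\mathbf R)$ satisfies $\|M'\|_2^4\le\frac1{16}\|M\|_1\|M''\|_1^3$.*

PROOF: By interpolation on a fine mesh we may take $M$ piecewise linear, reading $\|M''\|_1$ as the total variation of $M'$. Split $M$ into runs that alternately rise and fall. Let $s_j>0$ be the largest absolute slope on run $j$, so that $\|M''\|_1\ge2\sum s_j$. Normalize $\sum s_j=1$.

The dilation $M\mapsto\lambda M(\cdot/\lambda)$ preserves slopes. It multiplies $\|M'\|_2^2$ by $\lambda$ and $\|M\|_1$ by $\lambda^2$. Optimizing over $\lambda$ shows that it suffices to prove
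$$E:=\|M'\|_2^2-\|M\|_1\le\tfrac18.$$
Let $S(y)$ be the set of runs crossing level $y$. It has even size for almost every $y$. Changing variables on each run gives
$$E\le\int F(y)\,dy,\qquad F(y)=\sum_{j\in S(y)}\Big(s_j-\frac{|y|}{s_j}\Big).$$

Let $s\ge t$ be the two largest $s_j$, and let $w=1-s-t$. Suppose first that $w\ge1/2$. Two crossings give $F\le\frac12-8|y|$, and four or more give $F\le1-16|y|$. Hence $E\le\int(1-16|y|)_+dy=1/16$. If $w=0$, there are two runs and $E\le st/2\le1/8$.

Now let $0<w<1/2$, so that $s>1/4$. With four or more crossings, $F\le1-|y|/z$, where
$$\frac1z=\max\Big(\frac1s+\frac3t,\ \frac1s+\frac1t+\frac4w\Big).$$
We have $z\le st$ because $t+3s\ge1$, and $z\le w/4\le sw$.

With exactly two crossings, the first run rises if $y>0$ and falls if $y<0$. So the pair of steepest runs can form $S(y)$ on only one side of zero. On that side, two crossings give $F\le(s+t)(1-|y|/(st))$. On the other side they give $F\le(s+w)(1-|y|/(sw))$. Whatever the number of crossings, $F$ is therefore bounded on the two sides by
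$$(s+t)\Big(1-\frac{|y|}{st}\Big)_++w\Big(1-\frac{|y|}z\Big)_+\quad\text{and}\quad(s+w)\Big(1-\frac{|y|}{sw}\Big)_++t\Big(1-\frac{|y|}z\Big)_+.$$
Integrating,
$$2E\le(s+t)st+(s+w)sw+(t+w)z=s(1-s)-2stw+(t+w)z.$$
Finally, $2stw/z\ge2w(1-w)+8st\ge w+t$. Hence $2E\le s(1-s)\le1/4$. ■

**Theorem 3.9** *For $K=2$, $\Psi(A,w)=A+\frac{27}{1024}w$.*

PROOF: Here $\Gamma(M)=\frac{27}{64}\|M'\|_2^4/\|M''\|_1^3$, so Lemma 3.8 gives the upper bound. Mollifications of $(1-|x|)_+$ are nonnegative and approach equality in Lemma 3.8. ■

Together with Theorem 3.7, this proves the formula in the abstract.

### 3.3 Reading the Tolerance from the Curve

**Definition 3.10** *Fix $a>0$. Let $\hat r$ be the largest $r\in[r_0,r_1]$ such that $t^aB_N(t)$ is nonincreasing on $[r_0,r]$. Let $\hat H$ be any $\hat r$-admissible distribution function with $\|\hat H^{(K)}\|\le2B_N(\hat r)$, and put $\hat g=\hat H'$.*

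Bounds on $B_N$ up to constant factors would not exclude an early, spurious local minimum. The exact constant does, because $B_N$ is convex.

**Lemma 3.11** *Let $q>a$. There is $\epsilon=\epsilon(a,q)\in(0,1)$ with the following property. Suppose $r^q\Lambda(r)$ is nonincreasing and $|B_N/\Lambda-1|\le\epsilon$ on $[r_0,2\rho]$, where $r_0\le\rho\le r_1$. Then $\hat r\ge\rho$.*

PROOF: Choose $\lambda\in(1,2]$, and then $\epsilon$, so that
$$1-\frac{1+\epsilon}{1-\epsilon}\lambda^{-q}>a(\lambda-1).$$
For $r\le\rho$, convexity bounds the right derivative:
$$B_N'(r)\le\frac{B_N(\lambda r)-B_N(r)}{(\lambda-1)r}<-\frac{aB_N(r)}r.$$
So $r^aB_N(r)$ decreases on $[r_0,\rho]$. ■

**Theorem 3.12 (adaptation)** *Let $K-1<a<2K-1$. There is $C=C(K,a,\mathcal P)$ such that, w.h.p., for all $g\in\mathcal P$ and every choice of $\hat H$,*
$$\|\hat g-g\|\le C\inf_{t>0}\Big\{b_g(t)+\sqrt{\frac{\log N}{Nt}}\Big\}.\tag{15}$$
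*Moreover $\sqrt N\,\|\hat H-G_N\|\to0$.*

PROOF: The last claim follows from (3) and $\hat r\le r_1$. In the rest of the proof, constants may depend on $a$.

*The target scale.* The function $b_g$ is continuous and nondecreasing on $(0,\infty)$. Mollifying $g$ gives $b_g(t)\le C\omega(t)$.

For a lower bound, take the $(K-1)$th difference of $g$ starting at a maximum point, and average over steps in $[0,L]$ with $L\ge1$. Since $\int g=1$, this gives $\|g\|\le CL^{K-1}b_g(1)+C/L$. Hence $b_g(1)\ge c$, and so $b_g(t)\ge ct^{K-1}$ for $t\le1$.

Let $t_N$ solve $b_g(t_N)=\sqrt{\log N/(Nt_N)}$, and call the common value $\rho_N$. It is at most the infimum in (15). The two bounds on $b_g$ give
$$\rho_N=o(1/\log N),\qquad t_N\le C(\log N/N)^{1/(2K-1)}.$$
For a small constant $\gamma>0$ put
$$r_*=\gamma t_N\rho_N=\frac{\gamma\log N}{N\rho_N}.$$
Then $r_*/r_0\to\infty$. Also $N(2r_*)^2=4\gamma^2t_N\log N\le N^{-1/(2K)}$ for large $N$, so $2r_*\le r_1$.

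*The rule does not stop early.* On $[r_0,2r_*]$ we have $(\log N)/(2K)\le\ell\le\log N$. Therefore
$$h\le8K\gamma^2t_N\le t_N,\qquad b_g(h)\le\rho_N\le4K\gamma\,r/h.$$
For small $\gamma$, (13) holds on this whole interval with $\epsilon=\epsilon(a,2K-1)$. Since $\ell$ is nonincreasing in $r$, Lemma 3.11 gives $\hat r\ge r_*$.

*The error at $r_*$.* Let $h_*$ be the value of $h$ at $r_*$, so that $r_*/h_*\le\rho_N/\gamma$. Put $s_j=\min(2^jr_*,\hat r)$, and let $J$ be the first index with $s_J=\hat r$. Choose $s_j$-admissible functions $H_j$ with $\|H_j^{(K)}\|\le2B_N(s_j)$ and $H_J=\hat H$. By (13),
$$B_N(r_*)\le Cr_*/h_*^K.\tag{16}$$

Take $u$ nearly attaining $b_g(h_*)$, and let $U'=u$. Write
$$H_0-U=(H_0-G_N)+(G_N-G)+(G-U).$$
Each term oscillates by at most $Cr_*$ on intervals of length $h_*$. The $K$th derivative of $H_0-U$ is at most $Cr_*/h_*^K$. By (2), $\|H_0'-u\|\le Cr_*/h_*$, and so $\|H_0'-g\|\le C\rho_N$.

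*Stopping late does no harm.* By the definition of $\hat r$, we have $B_N(s_j)\le2^{-ja}B_N(r_*)$ for $j<J$. Also $\|H_{j+1}-H_j\|\le4s_j$ by (3). Inequality (2) on $\mathbf R$, with the best $t$, and (16) give
$$\|H_{j+1}'-H_j'\|\le C\big(s_j^{K-1}B_N(s_j)\big)^{1/K}\le C\,2^{-j(a-K+1)/K}\,\frac{r_*}{h_*}.$$
Since $a>K-1$, these terms sum to at most $C\rho_N$. This proves (15). ■

**Note 2:** On a Hölder ball of order $\beta\in(0,K-1]$, smoothing with a kernel of high order gives $b_g(t)\le Ct^\beta$. So (15) yields
$$\|\hat g-g\|\le C(\log N/N)^{\beta/(2\beta+1)}$$
w.h.p., uniformly over the members of the ball with $\|g\|\ge c$. This is the minimax rate. The rule uses neither $\beta$, nor the radius, nor $\|g\|$. The density may have zeros and unbounded support.

**Note 3:** The choice $a=K$ is valid for every $K\ge2$. Since $\hat H-G_N=o(N^{-1/2})$, the process $\sqrt N(\hat H-G)$ has the same Brownian bridge limit as $\sqrt N(G_N-G)$.

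### 3.4 Exponents That Fail

**Theorem 3.13** *(i) If $a>2K-1$, then w.h.p. $\|\hat g-g\|\ge c/\log N$ for every $g\in\mathcal P$.*

*(ii) Let $0<a<K-1$ and $0<\beta<K-1$. There are $\zeta'>0$ and densities $g=g_N$ in a fixed Hölder ball of order $\beta$, with $\|g_N\|\ge1$, such that w.h.p.*
$$\|\hat g-g\|\ge N^{\zeta'}(\log N/N)^{\beta/(2\beta+1)}.$$

PROOF: (i) As in the previous proof, (13) holds at $r_0$ and $2r_0$ for any fixed $\epsilon$. So $r^aB_N(r)$ is larger at $2r_0$ than at $r_0$, and $\hat r<2r_0$.

Apply Lemma 3.3(ii) with $r=2r_0$, $f(t)=t/\sqrt T$ and $x_0$ a maximum point of $g$. For a large fixed $T$, it gives an interval of length $Th$ across which $G_N-G$ increases by at least $4r$. By (3), $\hat H-G$ increases by at least $r$ there. Hence $\|\hat g-g\|\ge r/(Th)\ge c/\log N$.

(ii) We add a faint cusp whose own curve is steep enough that the rule passes over it.

*Construction.* Choose $0<\alpha<\min(\beta,1)$ with $q:=K/(1+\alpha)-1>a$. Let $\epsilon=\epsilon(a,q)$. Let $g_0$ be a smooth compactly supported density with $\|g_0\|=1$, equal on $[-3,3]$ to a small constant $\eta$. Let $G_0$ be its distribution function.

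Put $W(x)=|x|^{1+\alpha}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-3/2,3/2]$. Let $\varphi_s$ be an even nonnegative mollifier supported in $[-s,s]$. Set
$$\sigma=\Big(\frac{\log N}N\Big)^{1/(2\beta+1)},\qquad s=\frac\sigma{\log N},\qquad\mu=s^{\beta-\alpha},\qquad G=G_0+\mu\,(\chi W)*\varphi_s.$$
The function $(\chi W)'$ is Hölder of order $\alpha$. So for large $N$, $g=G'$ is a density in a fixed Hölder ball of order $\beta$. We let $\mathcal P$ consist of these densities and $g_0$.

By scaling,
$$S(r):=\inf\{\|V^{(K)}\|:\|V-\mu W\|\le r\}=\kappa'\,r\,t_r^{-K},\qquad t_r=(r/\mu)^{1/(1+\alpha)}.$$
Mollifying $W$ shows that $\kappa'<\infty$. The $K$th differences of $W$ are unbounded as the step grows, so $\kappa'>0$. Note that $S(r)$ is proportional to $r^{-q}$, and that $q<2K-1$.

Put $\Lambda=\max(\kappa R,S)$. The ratio $S/R$ increases with $r$. At $r=\sigma^{\beta+1}$ it has the order of a negative power of $\log N$, while $R\asymp\sigma^{\beta+1-K}$. Let $r_2=N^\zeta\sigma^{\beta+1}$, with $\zeta>0$ so small that $2r_2\le r_1$ and $R\to\infty$ at $2r_2$. Then $\Lambda(r_2)=S(r_2)$ and $t_{r_2}\to0$. On $[r_0,2r_2]$ we have $\Lambda\to\infty$ and $r^{K-1}\Lambda\to0$. We claim that, for small $\eta$, w.h.p.
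$$|B_N/\Lambda-1|\le\epsilon\quad\text{on }[r_0,2r_2].\tag{17}$$

Let $Z=(G_N-G)*\varphi_h$. By Lemma 3.3(i), on $[-5/2,5/2]$,
$$|G_N-G-Z|\le C_0\sqrt\eta\,r,\qquad|Z^{(K)}|\le C_0\sqrt\eta\,R.$$
Here and below, the constants multiplying $\sqrt\eta$ do not depend on $\eta$. Outside $[-2,2]$ we have $G_N=U_N\circ G_0$. Corollary 3.6 applies to $g_0$, because $b_{g_0}(h)=O(h^{K-1})=o(r/h)$.

*Upper bound in (17).* Take $V$ with $\|V-\mu W\|\le(1-C_0\sqrt\eta)r$ and $\|V^{(K)}\|\le(1+C\sqrt\eta)S$. On $[-5/2,5/2]$, the function
$$H_1=G_0+Z+(\chi V)*\varphi_s$$
is within $r$ of $G_N$. Apply Lemma 3.4(i) to $V-\mu W$ on $1\le|x|\le2$, where the derivatives of $\mu W$ are bounded. This gives $|H_1^{(K)}|\le(1+C\sqrt\eta)\Lambda$.

Corollary 3.6 provides $H_0$, admissible for the sample from $G_0$, with $\|H_0^{(K)}\|\le(1+\epsilon/2)\kappa R$. Join $H_1$ to $H_0$ by a fixed cutoff on $2\le|x|\le5/2$. By Lemma 3.4, the result has derivative $\eta+o(1)$ on $[-5/2,5/2]$, so it is an admissible distribution function. Its $K$th derivative is at most $(1+\epsilon)\Lambda$.

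*Lower bound in (17).* Let $H$ be admissible. We may assume $\|H^{(K)}\|\le2\Lambda$. Step 1 of Proposition 3.5 uses only a small neighborhood of a maximum point of $g_0$, where the two samples agree. It gives $\|H^{(K)}\|\ge(1-\epsilon)\kappa R$.

If $S\ge\kappa R$, then $r\ge\sigma^{\beta+1}$. Mollification then changes $\mu\chi W$ by $O(\mu s^{1+\alpha})=o(r)$. So $H-G_0-Z$ is within $(1+C\sqrt\eta)r$ of $\mu W$ on $[-1/2,1/2]$. Join it to $\mu W$ on $1/4\le|x|\le1/2$. Lemma 3.4(i) gives
$$S\big((1+C\sqrt\eta)r\big)\le\|H^{(K)}\|+C_0\sqrt\eta\,R+o(\Lambda).$$
For small $\eta$ this completes (17).

*Conclusion.* Lemma 3.11 gives $\hat r\ge r_2$. With $t=t_{r_2}$, it follows that
$$\|\hat g^{(K-1)}\|\le4S(r_2)=4\kappa'\mu t^{1+\alpha-K}.$$
Compare the $(K-1)$th forward differences at $0$ with step $\gamma t$, for a small fixed $\gamma$. That of $\hat g$ is at most $4\kappa'\gamma^{K-1}\mu t^\alpha$ in absolute value. That of $g$ is at least $c\gamma^\alpha\mu t^\alpha$, because $s=o(t)$ and the $(K-1)$th derivative of $x^\alpha$ has constant sign on $(0,\infty)$. Since $\alpha<K-1$, a small $\gamma$ gives
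$$\|\hat g-g\|\ge c'\mu t^\alpha=c'N^{\zeta\alpha/(1+\alpha)}(\log N)^{-(\beta-\alpha)/(1+\alpha)}\sigma^\beta,$$
with $c'>0$ independent of $N$. Any positive $\zeta'<\zeta\alpha/(1+\alpha)$ will do. ■

**Note 4:** The plain product of misfit and roughness corresponds to $a=1$. By part (ii), its first local minimum does not adapt when $K\ge3$.

## 4 Implementation

Each value of $B_N$ is the value of a convex minimization problem, and the whole curve is not needed. Fix $\lambda\in(1,2]$ and evaluate $r^aB_N(r)$ at $r_0,\lambda r_0,\lambda^2r_0,\dots$ up to $r_1$. Stop just before the first increase. The proof of Theorem 3.12 applies, with $r_*$ replaced by the largest grid point below it and the $s_j$ taken along the grid. The constant then depends on $\lambda$, and $O(\log N)$ convex problems are solved.

A change of location or scale of the data multiplies $B_N$ by a constant, so it leaves $\hat r$ unchanged. All our statements are asymptotic. We have not run simulations, and we do not describe the curve for $r<r_0$.
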